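# Islands and Gauntlets: The Step Complexity of Go-with-the-Winners Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifier-guided generation and rare-event simulation both advance a random process, discard the runs that fail and branch from the survivors. Aldous and Vazirani (1994) modeled this as the search for a deepest vertex in a tree of depth $d$ and imbalance $\kappa$. They proved a polynomial upper bound and a lower bound of order $\kappa d$. We determine the worst-case number of steps up to absolute constants. For all $\kappa\ge2$, $d\ge3$ and failure probabilities $\delta\le1/2$, it is
$$\Theta\Bigl(\kappa d^2\log\frac{\min\{\kappa,d\}}{\delta}\Bigr).$$
The lower bound covers every adaptive algorithm, with unrestricted backtracking. If the probability of reaching each depth is supplied in advance, the answer is $\Theta(\kappa d^2\log(1/\delta))$, so the remaining logarithm is the cost of not knowing these probabilities. The optimal rate is attained by a particle method that never backtracks. It runs several populations and sets their common branching rate by a median.

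## 1 Introduction

A language model that writes a proof step by step, under a checker that rejects invalid steps, performs a random walk down a tree. A rejected step is a leaf, and a complete proof is a vertex at depth $d$. Complete proofs may be exponentially rare, so search procedures reuse accepted prefixes. An accepted prefix may nevertheless have no completion, and this can stay hidden for many steps.

Aldous and Vazirani (1994) studied this problem under the name *go with the winners*. Their *imbalance* $\kappa$ measures how unevenly the chance of further progress is spread over the vertices at one depth. They showed that a particle algorithm succeeds in time polynomial in $\kappa$ and $d$, and that every algorithm needs order $\kappa d$ steps. To our knowledge, the optimal rate has remained undetermined.

The simplest example suggests that the lower bound might be right. If every step is accepted independently with probability $1/2$, then $\kappa=2$. Independent restarts take exponential time, but retrying each rejected step takes about $2d$ steps. We ask whether some combination of branching and backtracking does comparably well on every tree of the same imbalance, and if not, what the best rate is.

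We prove three results. First, $O(\kappa d^2\log(\min\{\kappa,d\}/\delta))$ steps suffice, with no assumption beyond the imbalance bound (Section 3). Second, $\Omega(\kappa d^2\log(1/\delta))$ steps are necessary, even when the probability of reaching each depth is known (Section 4). Third, when these probabilities are unknown, $\Omega(\kappa d^2\log\min\{\kappa,d\})$ steps are necessary even for success probability $1/2$ (Section 5). Full proofs are in the appendix.

Splitting, medians, martingales and changes of measure are standard tools. What is new is the analysis of median-coupled populations under a second-moment condition alone, and the two lower-bound constructions. Section 6 compares these with earlier work.

## 2 Model

### 2.1 Trees, steps and imbalance

An instance is a finite rooted tree of depth $d$, with a distribution $P(v,\cdot)$ on the children of each non-leaf $v$. A walk starts at the root and follows $P$ until it meets a leaf. Let $V_i$ be the set of vertices at depth $i$, and let $p(v)$ be the probability of visiting $v$. Let $a_j$ be the probability of reaching depth $j$, and $a_j(v)$ the same probability for a walk started at $v$. We call $(a_1,\dots,a_d)$ the *profile*. The *imbalance* is $\max_{0\le i<j\le d}\kappa_{ij}$, where
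$$\kappa_{ij}=\frac{a_i}{a_j^2}\sum_{v\in V_i}p(v)\,a_j(v)^2 .$$

An algorithm initially holds the root. In one *step* it chooses any non-leaf $v$ found so far, receives an independent draw from $P(v,\cdot)$, and learns whether that child is a leaf. Computation and memory are free. It *succeeds* if it finds a vertex at depth $d$.

### 2.2 Step complexity

Let $T^*(\kappa,d,\delta)$ be the least $T$ for which some algorithm, making at most $T$ steps, succeeds with probability at least $1-\delta$ on every tree of depth $d$ and imbalance at most $\kappa$. Define $T^*_{\rm prof}$ in the same way for algorithms that are also given the profile. Put $m=\min\{\kappa,d\}$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

**Theorem 2.1 (Optimal step complexity).** *For all $\kappa\ge2$, $d\ge3$ and $0<\delta\le1/2$,*
$$T^*=\Theta\bigl(\kappa d^2\log(m/\delta)\bigr),\qquad T^*_{\rm prof}=\Theta\bigl(\kappa d^2\log(1/\delta)\bigr),$$
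*with absolute implied constants.*

These parameter ranges are assumed throughout.

### 2.3 Hidden chains

The lower bounds are easiest to describe in terms of hidden states. A *hidden chain of length $n$* is a Markov chain $X_0,\dots,X_n$ with finite state spaces, rational transition probabilities, a fixed live initial state and an absorbing dead state. A step from a live particle creates a new particle one level deeper, with its state drawn from the transition kernel. The algorithm learns only whether the new particle is live. It succeeds if it creates a live particle at level $n$.

Let $\alpha_t$ be the probability that $X_t$ is live, and $\alpha_t(X_i)$ the same probability given $X_i$. When $\alpha_n>0$, the imbalance of the chain is
$$\max_{1\le i\le t\le n}\ \alpha_{i-1}\,\mathbb E[\alpha_t(X_i)^2]/\alpha_t^2. \tag{1}$$

**Lemma 2.2 (Realization by trees).** *Let $\mathcal C$ be a finite family of hidden chains of length $d-1$ and imbalance at most $\kappa$, and let $\delta'>\delta$. If every $T$-step algorithm fails with probability at least $\delta'$ on some member of $\mathcal C$, then $T^*>T$. If $\mathcal C$ has one member, then also $T^*_{\rm prof}>T$.*

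The proof (Appendix B) gives each live vertex many equally likely children, with hidden states in the right proportions.

## 3 Search with and without the profile

A *splitting population* starts with one particle at the root, of weight $w_0=1$. For $i=1,\dots,d-1$, a weight $w_i>0$ is chosen. Each non-leaf particle at depth $i-1$ then makes an independent $\mathrm{Poisson}(w_{i-1}/w_i)$ number of steps. The resulting children are the particles at depth $i$. If some particle at depth $d-1$ is not a leaf, one more step completes the search.

**Proposition 3.1 (Known profile).** $T^*_{\rm prof}\le C\kappa d^2\log(1/\delta)$.

This is the classical second-moment calculation for splitting, with $w_i=a_i/N$, and we claim no novelty for it.

Without the profile, $a_i$ must be estimated. A population's own estimate can be correlated with its variance, and the imbalance does not control this correlation. We therefore take the estimate from several populations, called *islands*.

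**Definition 3.2 (Median splitting).** Fix an integer $k\ge1$ and put $N=\lceil2^{22}\kappa d\rceil$. Run $8k$ splitting populations with common weights. At each level $i=1,\dots,d-1$:

1. Each island votes $w_{i-1}$ times its number of non-leaf particles at depth $i-1$. Retired islands vote zero.
2. Set $w_i$ to the $4k$-th largest vote divided by $N$. Give up if this is zero.
3. Each unretired island draws its Poisson counts. If they would take its total above $2^{14}Nd$ steps, it retires. Otherwise it makes the steps.

**Theorem 3.3 (Unknown profile).** *Median splitting makes $O(k\kappa d^2)$ steps. On every tree of depth $d$ and imbalance at most $\kappa$, it fails with probability at most $514\,k^2m\,2^{-3k/4}$. Hence $T^*\le C\kappa d^2\log(m/\delta)$.*

The islands are dependent, but expectations of products across islands still factor. This makes a large median harmless. A small median is expensive, and we control it in two ways. A union bound over levels costs a factor $d$, whereas Cauchy–Schwarz limits how small the median can be and costs a factor $\kappa$. The better of the two gives $m$ (Appendix C).

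**Remark 3.4 (Unknown imbalance).** Try $\kappa=2,4,8,\dots$ in turn. The budgets grow geometrically, so with probability at least $1-\delta$ the search ends within a constant multiple of the same bound.

## 4 A quadratic lower bound for adaptive search

### 4.1 Gauntlets

A hidden defect that lowers the survival probability by order $1/n$ takes order $n^2$ steps to detect. One defect does not make search hard, because an algorithm can try several candidates without testing them. We use a sequence of defects of slowly increasing visibility. Skipping one more test then loses more in success probability than it saves in cost.

For $n\ge1$ put $\lambda=21/20$ and $\varepsilon_b=1000\lambda^b/n$ for $b\ge0$. Let $B$ be the number of $b\ge1$ with $\varepsilon_b\le1/2$. For $1\le b\le B$ let
$$L_b=\lceil b/\varepsilon_b\rceil+1,\qquad t_b=L_1+\dots+L_b,\qquad t_0=0 .$$
Since $L_b\le2b/\varepsilon_b$ and $\sum_{b\ge1}b\lambda^{-b}=420$, we have $t_B\le0.84n$. In particular $t_B\le n-1$.

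A *gauntlet of length $n$* starts with a live *entrance* at level $0$. Block $b$ consists of levels $t_{b-1},\dots,t_b-1$.

- A live particle at the first level of a block is a *head*. It draws a fresh hidden bit, which is *good* with probability $4/5$. Descendants inherit all bits.
- A step from block $b$ gives a live child with probability $4/5$ if the particle's $b$-th bit is good, and with probability $(4/5)(1-\varepsilon_b)$ otherwise.
- Steps from levels $t_B,\dots,n-2$ always give live children.
- A step from level $n-1$ is a *check*. It gives a live child exactly when all $B$ bits are good.

The gauntlet is *opened* when a check first passes. Let $g_t$ be the probability that a single walk is live at level $t$, with $g_{-1}=1$. Let $g_t(x)$ be this probability given a state $x$ at level $i\le t$.

**Lemma 4.1 (Gauntlet bounds).**

*(a) For $0\le i\le t\le n$ and every state $x$ at level $i$, we have $g_t(x)\le1.85\,g_t/g_{i-1}$.*

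*(b) Let an algorithm make a bounded number of steps in one gauntlet. Let $\nu$ count its steps up to and including the opening, or all its steps if there is no opening. Then, with $C_0=1.12\times10^8$,*
$$\mathbb P(\text{opened})\le C_0\,\mathbb E\nu/n^2 .$$

Part (a) holds because a walk with a bad $b$-th bit is less likely to cross block $b$, by a factor at most $e^{-b}$, and these factors are summable. Part (b) charges each success to the first head on its path whose bit the algorithm has learned about.

### 4.2 Stretching a chain

Take a hidden chain $\xi_0,\dots,\xi_S$, called the *outer chain*, and lengths $n_1,\dots,n_S\ge1$. Its *stretching* replaces transition $s$ by the following *stage*. A step from outer state $\xi_{s-1}$ creates the entrance of a fresh gauntlet of length $n_s$ and secretly draws $\xi_s$. Every passed check in this gauntlet produces a particle in that same state $\xi_s$, which may be dead. The stretched chain has length $\sum_s(n_s+1)$.

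We help the algorithm by announcing each opening, together with its state $\xi_s$. That state has no effect before the opening, so we may regard it as drawn at that moment.

**Lemma 4.2 (Stretching).**

*(a) Stretching multiplies the imbalance by at most $1.85$.*

*(b) Let $O_s$ be the number of stage-$s$ gauntlets opened by a $T$-step algorithm. For any outer transition probabilities, $\sum_sn_s^2\,\mathbb EO_s\le C_0T$.*

Thus each independent draw of an outer transition costs order $n_s^2$ steps, while the imbalance changes by only a constant.

**Theorem 4.3 (Lower bound with a known profile).** $T^*_{\rm prof}\ge c\,\kappa d^2\log(1/\delta)$.

The proof stretches one transition whose survival probability is of order $1/\kappa$ (Appendix D).

## 5 The cost of an unknown profile

Our second construction has common labels, which lead nowhere, and rare labels, which can succeed. Sampling a label is expensive, and testing one is also expensive. A common label that has appeared only once looks like a rare label. The algorithm must therefore keep sampling until few such labels remain.

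Fix integers $r\ge2$ and $K\ge r^8$, and put $J=r^2$. For $\theta\in\{0,1\}^J$, call label $e\in\{1,\dots,J\}$ *rare* if $\theta_e=1$ and *common* otherwise. The *label chain* has $S=2J+6$ transitions. A particle keeps its label until it dies.

1. The first transition gives label $0$ with probability $r^2/K$, each common label with probability $1/K$, and each rare label with probability $1/(Kr^2)$. Otherwise the particle dies.
2. Rounds $e=1,\dots,J+2$ follow, each with two transitions.
   - At *thinning $e$*, labels in $\{e-2,e-1,e\}\cap\{1,\dots,J\}$ survive. Every other label survives with probability $r^{-3}$.
   - At *door $e$*, label $e$ (if $e\le J$) survives with probability $\theta_e/(Kr^3)$. Every other label survives.
3. The last transition kills label $0$ only.

**Lemma 5.1 (Imbalance of the label chain).** *If at least $J/4$ labels are rare, the label chain has imbalance at most $100K$.*

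The thinnings enlarge each label's share of the survivors before and after its door. This allows doors with survival probability far below $1/K$ while the imbalance stays of order $K$.

**Theorem 5.2 (Lower bound with an unknown profile).** *There is an absolute $m_0$ such that $T^*\ge c\,\kappa d^2\log m$ whenever $m\ge m_0$.*

*Proof of Theorem 2.1.* The upper bounds are Proposition 3.1 and Theorem 3.3. Theorem 4.3 bounds both complexities from below, since $T^*\ge T^*_{\rm prof}$. If $m\ge m_0$, average this bound with that of Theorem 5.2. If $m<m_0$, then $\log m=O(\log(1/\delta))$ and Theorem 4.3 suffices. ∎

## 6 Related work, limitations and conclusion

**Go with the winners.** The model, the imbalance parameter, the polynomial upper bound and the $\kappa d$ lower bound are due to Aldous and Vazirani (1994). Pemantle (2009) studies the cost of a different search problem, finding a nearly optimal path in a tree with independent labels.

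**Splitting and particle filters.** Splitting with prescribed factors is classical (Kahn and Harris, 1951; Glasserman et al., 1999). Cérou et al. (2011) obtain relative variance of order $d/N$ with $N$ particles under uniform ratio conditions, which bounded imbalance does not imply. Golowich et al. (2026a, Theorem 1.1) analyze sequential Monte Carlo under a $\chi^2$ condition and an additional action-level coverage bound $C_{\rm act}$. With the non-leaf indicator as reward model, their theorem gives $O(C_{\rm act}\kappa d^3)$ steps here, for the stronger task of sampling. Grassberger (1997) controls branching by running estimates of the total weight, and Vergé et al. (2015) study interacting islands. The median device appears in Jerrum et al. (1986).

**Sampling with approximate verifiers.** Backtracking walks sample from a tree in roughly quadratic time when given constant-factor approximate counts (Sinclair and Jerrum, 1989; Hayes and Sinclair, 2010; Rohatgi et al., 2025). The closest lower bound to ours is that of Golowich et al. (2026b), who show that this task needs $\Omega(d^2/\log^2d)$ queries. Their result holds on binary trees, for an oracle that can be queried anywhere, and ours does not subsume it. Under their promise, however, finding one leaf of positive weight takes only $O(d)$ queries. Our bounds concern finding any deepest vertex, and they are tight jointly in $\kappa$, $d$ and $\delta$.

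**Lower-bound techniques.** The proof of Theorem 4.3 follows an algorithm along its all-failure path and applies Jensen's inequality. This is the zero-path argument of Yanambaka Venkata et al. (2026, Lemma 4.1), itself a form of the change of measure in Kaufmann et al. (2016). The summability behind Lemma 4.1(a) parallels the calculation of the mutation-free class in population genetics (Haigh, 1978).

**Limitations.** The results are worst-case, and the constants are large and not optimized. The hard trees have large degree. We do not determine the complexity for bounded degree or in the limit $\kappa\downarrow1$. The algorithm cannot inspect the content of a vertex, and such information may make a particular application easier.

**Conclusion.** The step complexity of the Aldous–Vazirani problem is $\Theta(\kappa d^2\log(\min\{\kappa,d\}/\delta))$. Backtracking improves the worst case by at most a constant factor. Knowing the profile removes exactly the term $\kappa d^2\log\min\{\kappa,d\}$.

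## Impact Statement

This work is theoretical. Its lower bounds show that a search can fail for a long time on a task that is achievable and has small imbalance. A failed search should therefore be interpreted together with its budget, particularly in capability evaluations.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $a_j$, $a_j(v)$ | probability of reaching depth $j$ from the root, and from $v$ |
| $m$ | $\min\{\kappa,d\}$ |
| $8k$, $N$, $w_i$ | number of islands, target island size, particle weight |
| $\alpha_t$, $g_t$, $\beta_s$ | survival probabilities in a hidden chain, a gauntlet and an outer chain |
| $\varepsilon_b$, $L_b$, $B$ | defect size, block length, number of blocks |
| $n_s$, $O_s$ | length of stage-$s$ gauntlets, and the number opened |
| $r$, $J$, $K$, $\theta$ | parameters of the label chain |

## Appendix B. Proofs for Section 2

*Proof of Lemma 2.2.* Let $\Delta$ be a common multiple of all denominators of transition probabilities in $\mathcal C$. Given a chain, build a tree whose root has state $X_0$. Each live vertex at depth less than $d-1$ has $\Delta$ equally likely children. Their states occur in exactly the proportions of the kernel, in an independent uniformly random order. Dead vertices are leaves, and each live vertex at depth $d-1$ has one child. A vertex is named by its sequence of child indices.

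For every ordering, $a_j=\alpha_{j-1}$. Moreover $\kappa_{0j}=1$, and for $i\ge1$ the quantity $\kappa_{ij}$ is the term of (1) with $t=j-1$. So the tree has imbalance at most $\kappa$, and its profile depends only on the chain.

Run a $T$-step tree algorithm on the hidden chain by giving each new particle a random unused child index. On the tree, a step repeats a child with probability at most $T/\Delta$. Otherwise it samples a state without replacement, and the law of that state is within $T/\Delta$ of the kernel in total variation. The two runs can therefore be coupled to agree except with probability $2T^2/\Delta$.

A tree algorithm with failure probability at most $\delta$ thus gives one chain algorithm that fails with probability at most $\delta+2T^2/\Delta$ on every member of $\mathcal C$. For large $\Delta$ this is less than $\delta'$, a contradiction. If $\mathcal C$ has one member, the simulation can also supply the profile. ∎

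## Appendix C. Proofs for Section 3

### C.1 Moment identities

Let $\mathcal F_i$ be the history through level $i$, and suppose each $w_i>0$ is $\mathcal F_{i-1}$-measurable. For a function $f\ge0$ on $V_i$, let $\gamma_{g,i}(f)$ be $w_i$ times the sum of $f$ over the depth-$i$ particles of island $g$. Write $Pf(v)=\sum_uP(v,u)f(u)$, with $Pf=0$ at leaves.

Given $\mathcal F_{i-1}$, the islands at depth $i$ are independent Poisson point processes. Hence
$$\mathbb E[\gamma_{g,i}(f)\mid\mathcal F_{i-1}]=\gamma_{g,i-1}(Pf),\qquad \mathrm{Var}[\gamma_{g,i}(f)\mid\mathcal F_{i-1}]=w_i\,\gamma_{g,i-1}(P(f^2)).$$
The conditional mean does not involve $w_i$. Induction on $i$ therefore gives, for any set $I$ of islands and any functions $f_g\ge0$,
$$\mathbb E\prod_{g\in I}\gamma_{g,i}(f_g)=\prod_{g\in I}\ \sum_{v\in V_i}p(v)f_g(v). \tag{2}$$

For $i<j$ put $h_{ij}(v)=a_ia_j(v)/a_j$ on $V_i$, and define
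$$Z_{g,i}=\frac{\gamma_{g,i-1}(P1)}{a_i},\qquad Y^j_{g,i}=\frac{\gamma_{g,i-1}(P(h_{ij}^2))}{a_i},\qquad M^j_{g,i}=\frac{\gamma_{g,i}(h_{ij})}{a_i},\qquad \mu_i=\frac{Nw_i}{a_i}.$$
The variables $Z_{g,i}$, $Y^j_{g,i}$ and $\mu_i$ are $\mathcal F_{i-1}$-measurable. By (2), $\mathbb EZ_{g,i}=1$ and $\mathbb EY^j_{g,i}=\kappa_{ij}\le\kappa$.

The process $(M^j_{g,i})_{0\le i<j}$ is a martingale that starts at $1$ and ends at $M^j_{g,j-1}=Z_{g,j}$. It satisfies
$$\mathrm{Var}[M^j_{g,i}\mid\mathcal F_{i-1}]=\mu_iY^j_{g,i}/N. \tag{3}$$
Since $M^d_{g,i-1}=\gamma_{g,i-1}(Ph_{id})/a_i$, Cauchy–Schwarz gives
$$(M^d_{g,i-1})^2\le Z_{g,i}\,Y^d_{g,i}\qquad(1\le i<d). \tag{4}$$

*Proof of Proposition 3.1.* Use one population with $w_i=a_i/N$ and $N=\lceil8\kappa d\rceil$. By (3), $\mathrm{Var}\,Z_{1,d}\le\kappa d/N\le1/8$, so $\mathbb P(Z_{1,d}=0)\le1/8$. The expected number of steps is at most $Nd$. If the run is abandoned after $8Nd$ steps, it fails with probability at most $1/4$. Repeat it $\lceil\log_4(1/\delta)\rceil$ times. ∎

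### C.2 Median splitting

**Lemma C.1 (Few islands deviate).** *Let $U_1,\dots,U_{8k}$ be nonnegative supermartingales with $U_{g,0}\le2^{-12}$. Suppose their values at time $i$ are conditionally independent given $\mathcal F_{i-1}$. The probability that at least $k$ of them ever reach $1$ is at most $2^{-4k}$.*

*Proof.* Stop each process when it first reaches $1$. Conditional independence is preserved, so the product of any $k$ stopped processes is a nonnegative supermartingale starting at no more than $2^{-12k}$. Apply the maximal inequality and a union bound over at most $2^{8k}$ sets. ∎

*Proof of Theorem 3.3.* Retirement enforces the bound on the number of steps. For the analysis, let retired islands continue to evolve while still voting zero. If the median vote is zero, continue with $w_i=a_i/N$. The identities of Section C.1 hold for this extended process. The vote of an unretired island is $a_iZ_{g,i}$.

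Call level $i$ *high* if $\mu_i>64$ and *low* if $\mu_i<1/2$.

*Step 1: high levels.* At a high level, at least $4k$ islands have $Z_{\cdot,i}\ge\mu_i$. For any fixed $g$, some set of $4k-1$ other islands therefore has a product of $Z$-values at least $\mu_i^{4k-1}\ge2^{12k}\mu_i$. Summing over all such sets and using (2),
$$\mathbb E[\mu_iY^j_{g,i};\ i\text{ high}]\le2^{8k}2^{-12k}\kappa=2^{-4k}\kappa. \tag{5}$$

*Step 2: deviations.* Fix $j$. Write $M^j_g-1=M'_g+M''_g$, where $M''_g$ collects the increments at high levels. Both parts are martingales, because being high is determined by $\mathcal F_{i-1}$. By (3), (5) and Doob's inequality,
$$\mathbb P\Bigl(\max_{g,i}|M''_{g,i}|\ge\tfrac14\Bigr)\le8k\cdot16\cdot2^{-4k}\kappa d/N\le k2^{-4k}.$$
By (3), the process
$$U_{g,i}=16\Bigl((M'_{g,i})^2+\frac{64}N\sum_{i<l<j}\mathbb E[Y^j_{g,l}\mid\mathcal F_i]\Bigr)$$
is a nonnegative supermartingale, with $U_{g,0}\le2^{10}\kappa d/N\le2^{-12}$. Each conditional expectation in it equals $\gamma_{g,i}(P^{l-i}(h_{lj}^2))/a_l$. The values $U_{g,i}$ are thus conditionally independent across islands, and Lemma C.1 applies.

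Let $D_j$ be the number of islands with $\min_{i<j}M^j_{g,i}<1/2$. It is $\mathcal F_{j-1}$-measurable. Each such island has $|M'_g|\ge1/4$ or $|M''_g|\ge1/4$ at some time, so
$$\mathbb P(D_j\ge k)\le(k+1)2^{-4k}\le2^{-3k}. \tag{6}$$
Equations (3) and (5) also give $\mathbb EZ_{g,j}^2\le1+65\kappa d/N\le4$.

*Step 3: cost at levels that are not low.* Let $c_{g,i}$ be the number of depth-$i$ particles in island $g$. Its mean given $\mathcal F_{i-1}$ is $NZ_{g,i}/\mu_i$. Call an island *expensive* if the sum of $c_{g,i}$ over levels that are not low is at least $2^{13}Nd$. Apply Lemma C.1 to the supermartingales
$$\frac1{2^{13}Nd}\Bigl(\sum_{l\le i,\ l\text{ not low}}c_{g,l}+2N\sum_{i<l<d}\mathbb E[Z_{g,l}\mid\mathcal F_i]\Bigr).$$
Except with probability $2^{-4k}$, fewer than $k$ islands are expensive.

*Step 4: cost at low levels.* For $1\le i<d$, let $\hat Y_i$ be the fourth largest of the values $Y^d_{g,i}$. Applying (2) to all sets of four islands gives $\mathbb E\hat Y_i^4\le(8k\kappa)^4$. Define
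$$E_i=\{D_i\ge k,\ 1/\mu_i\le4\hat Y_i\}\in\mathcal F_{i-1},\qquad H=\sum_{i=1}^{d-1}\mathbf 1_{E_i}\sum_gc_{g,i}.$$
Hölder's inequality with exponents $2,4,4$, together with (6), gives
$$\mathbb EH\le4N\sum_{i,g}\mathbb E[Z_{g,i}\hat Y_i;\ D_i\ge k]\le4N\cdot8kd\cdot2\cdot8k\kappa\cdot2^{-3k/4}.$$
So $\mathbb P(H>Nd)\le512k^2\kappa\,2^{-3k/4}$. Separately, (6) gives $\mathbb P(H>0)\le d\,2^{-3k}$. Hence
$$\mathbb P(H>Nd)\le512k^2m\,2^{-3k/4}.$$

*Step 5: success.* Except with probability $514k^2m\,2^{-3k/4}$, we have $D_d<k$, fewer than $k$ islands are expensive, and $H\le Nd$. On this event we show by induction on the level that the median vote is positive, that $E_i$ holds at every low level $i$, and that only expensive islands retire.

Assume this before level $i$. Call an island *sound* if it is unretired and $M^d_{g,i-1}\ge1/2$. At most $2k-2$ islands are unsound. By (4), sound islands cast positive votes, so the median vote is positive.

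Suppose level $i$ is low. At least $4k+1$ islands vote at most $a_i\mu_i$, and at least $2k+3$ of these are sound. Each of the latter has $Z_{g,i}\le\mu_i<1/2$, and by (4) it has $Y^d_{g,i}\ge1/(4\mu_i)$. Thus $E_i$ holds.

All low levels through $i$ are therefore counted in $H$. An island that is not expensive has total count at most $2^{13}Nd+Nd$ through level $i$, so it does not retire. This completes the induction.

After level $d-1$, some unretired island has $Z_{g,d}=M^d_{g,d-1}\ge1/2$. It holds a non-leaf at depth $d-1$, so the search succeeds. Taking $k=\lceil C\log(m/\delta)\rceil$ gives the bound on $T^*$. ∎

## Appendix D. Proofs for Section 4

*Proof of Lemma 4.1.* (a) Let $g_i^+$ be the probability that a walk is live at level $i$ and all its bits so far are good. Good bits maximize future survival, so $g_t\ge g_i^+g_t(x)$. It suffices to show that $g_{i-1}\le1.85\,g_i^+$. For $i=0$ this follows from $g_0^+\ge4/5$.

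Let $i\ge1$, and let $\ell_b$ be the number of steps taken from block $b$ on the way to level $i-1$. By independence of the bits,
$$\frac{g_{i-1}}{g_{i-1}^+}=\prod_{b\le B:\ t_{b-1}\le i-1}\Bigl(1+\tfrac14(1-\varepsilon_b)^{\ell_b}\Bigr).$$
A factor with $\ell_b\ge L_b-1$ is at most $1+e^{-b}/4$.

If level $i$ starts a block, every factor is of this kind, and $g_i^+=(4/5)^2g_{i-1}^+$. Otherwise there is at most one other factor, which is at most $5/4$, and $g_i^+\ge(4/5)g_{i-1}^+$. In both cases
$$\frac{g_{i-1}}{g_i^+}\le\frac{25}{16}\exp\Bigl(\frac1{4(e-1)}\Bigr)<1.85 .$$

(b) Run the algorithm with every check reported as failed. Call a check a *hit* if all its bits are good. This run agrees with the true run until the first hit, which is the opening. Include the algorithm's private randomness in the transcript, and let $\pi_t$ be the conditional probability, given the transcript at time $t$, that a hit has occurred by then.

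The likelihood of each report depends on the bit of at most one head. Given the transcript, the bits are therefore independent. Let $q_v$ be the posterior probability that head $v$ is good. It equals $4/5$ when $v$ is created.

A step from block $b$ changes only the posterior $q$ of its own block-$b$ head. The child is live with conditional probability $\rho=\frac45(1-(1-q)\varepsilon_b)\in[\frac25,\frac45]$. The change in $q$ has mean zero and variance
$$\frac{q^2(1-q)^2(4\varepsilon_b/5)^2}{\rho(1-\rho)}\le\frac{\varepsilon_b^2}4 .$$

Let $\tau$ be a bounded stopping time. Let $\tau_b$ count the steps from block $b$ by time $\tau$, and let $\tau_{\rm ch}$ count the checks. Summing over the block-$b$ heads at time $\tau$, we obtain $\mathbb E\sum_v(q_v-\frac45)^2\le\varepsilon_b^2\,\mathbb E\tau_b/4$. Call a head *trusted* if $q_v>0.9$ at time $\tau$. The number $I_b$ of trusted block-$b$ heads then satisfies
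$$\mathbb EI_b\le25\,\varepsilon_b^2\,\mathbb E\tau_b .$$

Consider the path of a hit. Either it has a first trusted head, in some block $b$, preceded by $b-1$ untrusted good heads, or all its $B$ heads are untrusted and good. Conditional independence and a union bound give
$$\pi_\tau\le\sum_{b=1}^B0.9^{\,b-1}I_b+0.9^B\tau_{\rm ch}.$$
Since $0.9\lambda^2<1$, we have $0.9^{\,b-1}\varepsilon_b^2\le\lambda^2\varepsilon_0^2$. Since $\varepsilon_{B+1}>1/2$, we also have $0.9^B\le\lambda^{-2B}\le4\lambda^2\varepsilon_0^2$. As $25\lambda^2<28$,
$$\mathbb E\pi_\tau\le28\,\varepsilon_0^2\,\mathbb E\tau. \tag{7}$$

Now let $\tau$ be the first time at which $\pi_t\ge1/2$, or the end of the run if there is no such time. The final value of $\pi$ is at most $2\pi_\tau$, so $\mathbb P(\text{opened})\le2\,\mathbb E\pi_\tau$. Moreover,
$$\mathbb E\nu\ge\sum_{t\ge0}\mathbb E[\mathbf 1_{\{t<\tau\}}(1-\pi_t)]\ge\tfrac12\,\mathbb E\tau .$$
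By (7), $\mathbb P(\text{opened})\le112\,\varepsilon_0^2\,\mathbb E\nu$, and $\varepsilon_0=1000/n$. ∎

*Proof of Lemma 4.2.* (a) Generate one stretched walk from the outer chain and an independent sequence of gauntlet walks. Let $\beta_s$ be the probability that $\xi_s$ is live. Let $G_t$ be the probability that the gauntlet walks survive through stretched level $t$, and let $u(t)$ be the number of stages completed at that level. Then $\alpha_t=G_t\beta_{u(t)}$.

Fix $1\le i\le t$. Suppose level $i$ belongs to stage $s$, so that $u(i-1)=s-1$, and put $u=u(t)$. Then $\alpha_t(X_i)=AA'$, where

- $A$ is the probability of gauntlet survival through level $t$, given the gauntlet history through level $i$;
- $A'=\mathbb P(\xi_u\text{ live}\mid\xi_0,\dots,\xi_s)$.

These two variables are independent. Lemma 4.1(a) gives $A\le1.85\,G_t/G_{i-1}$, since later gauntlets contribute the same factor to both sides. As $\mathbb EA=G_t$, we get $\mathbb EA^2\le1.85\,G_t^2/G_{i-1}$. Hence
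$$\frac{\alpha_{i-1}\mathbb E[\alpha_t(X_i)^2]}{\alpha_t^2}\le1.85\,\frac{\beta_{s-1}\mathbb E[A'^2]}{\beta_u^2}.$$
If $u\ge s$, the last fraction is a term of the outer imbalance. If $u=s-1$ it equals $1$, and every imbalance is at least $1$.

(b) Fix $s$ and $l$, and consider the $l$-th stage-$s$ gauntlet entered, if there is one. Treat the other gauntlets, the outer draws and the algorithm's coins as private randomness. By Lemma 4.1(b), $n_s^2$ times the probability of opening this gauntlet is at most $C_0$ times the expected number of steps inside it. Sum over $s$ and $l$. ∎

*Proof of Theorem 4.3.* Choose a rational $\eta\in[1.85/\kappa,\,1.9/\kappa]$, so that $\eta\le0.95$. The outer chain with one transition and survival probability $\eta$ has imbalance $1/\eta$. Stretch it with $n_1=d-2\ge d/3$. The result has length $d-1$ and imbalance at most $\kappa$.

Let $\mathbb E_0$ refer to the run of a $T$-step algorithm in which every opening reveals a dead state. Condition on all randomness except the outer draws. The true run then follows this failing run with probability $(1-\eta)^{O_1}$. By Jensen's inequality, the bound $-\log(1-\eta)\le20\eta$ and Lemma 4.2(b),
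$$\mathbb P(\text{failure})\ge\mathbb E_0(1-\eta)^{O_1}\ge e^{-20\eta\,\mathbb E_0O_1}\ge\exp\Bigl(-\frac{342\,C_0T}{\kappa d^2}\Bigr).$$
This exceeds $\delta$ when $T<\kappa d^2\log(1/\delta)/(342C_0)$. Apply Lemma 2.2. ∎

## Appendix E. Proofs for Section 5

*Proof of Lemma 5.1.* For $1\le s<S$ put $z_s(e)=\mathbb P(\xi_s=e)/\mathbb P(\xi_s=0)$ and $W_s=\sum_{e=0}^Jz_s(e)$. Then $z_s(0)=1$, and for $e\ge1$ the values of $z_s(e)$ are as follows.

| Time | Common $e$ | Rare $e$ |
|---|---|---|
| before thinning $e$ | $r^{-2}$ | $r^{-4}$ |
| after thinning $e$ | $r$ | $r^{-1}$ |
| after door $e$ | $0$ | $1/(Kr^4)$ |
| after thinning $e+1$ or door $e+1$ | $0$ | $1/(Kr)$ |
| after thinning $e+2$ and later | $0$ | $r^2/K$ |

Every entry outside the second row is at most $r^{-2}$. Thus $1\le W_s\le3r$ always, and $W_s\le3$ except immediately after thinning $e$ for a common $e$.

Let $Q_u(e)=\mathbb P(\xi_u=e)/\beta_u$ and $\phi_s(e)=\mathbb P(\xi_s=e)/\beta_{s-1}$. Labels never change, so the term of (1) for levels $s\le u$ equals
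$$\sum_{e:\ \phi_s(e)>0}\frac{Q_u(e)^2}{\phi_s(e)}. \tag{8}$$
For $u<S$ we have $Q_u(e)\le z_u(e)$, while $Q_S$ is uniform on the rare labels. Hence a rare label has $Q_u(e)\le4/r^2$, unless transition $u$ is thinning $e$, in which case $Q_u(e)\le1/r$.

*Case $s=1$.* Label $0$ and the common labels have $\phi_1\ge1/K$, so together they contribute at most $K$ to (8). The rare labels contribute at most $Kr^2(r^{-2}+16J/r^4)=17K$.

*Case $s\ge2$.* Here $\phi_s(e)=z_{s-1}(e)\sigma_s(e)/W_{s-1}$, where $\sigma_s(e)$ is the probability that label $e$ survives transition $s$.

Label $0$, if it survives, and the labels whose door comes after $s$ have
$$\phi_s(e)\ge\frac{r^{-4}r^{-3}}{3r}\ge\frac1{3K}.$$
Together they contribute at most $3K$.

The remaining labels in (8) are rare and have their door at or before $s$. They satisfy $Q_u(e)\le4/r^2$. If $s$ is door $e$ or thinning $e+1$, then $z_{s-1}(e)\sigma_s(e)=1/(Kr^4)$ and $W_{s-1}\le3$, so $\phi_s(e)\ge1/(3Kr^4)$. For a given $s$, this case covers at most one label. At all later transitions $z_{s-1}(e)\sigma_s(e)\ge1/(Kr)$, so $\phi_s(e)\ge1/(3Kr^2)$. These labels therefore contribute at most
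$$\frac{16}{r^4}\bigl(3Kr^4+J\cdot3Kr^2\bigr)=96K .$$
In both cases (8) is at most $100K$. ∎

*Proof of Theorem 5.2.* *Parameters.* Put $K=\lfloor\kappa/185\rfloor$ and $r=\lfloor m^{1/9}\rfloor$. For a large absolute $m_0$ and $m\ge m_0$, we have $r\ge4$, $K\ge r^8$ and $d\ge16r^2$. Stretch the label chain with
$$n_s=n:=\Bigl\lfloor\frac d{16r^2}\Bigr\rfloor\ge\frac d{32r^2}\quad(s\ge2),\qquad n_1=d-2-(S-1)(n+1).$$
Since $S-1\le4r^2$ and $n+1\le2n$, we have $n_1\ge d/2-2\ge d/4$. The stretched chain has length $d-1$. By Lemmas 5.1 and 4.2(a), its imbalance is at most $\kappa$ whenever at least $J/4$ labels are rare.

*Closing the doors.* Draw $\theta$ uniformly and fix a $T$-step algorithm. Let $\mathbb P_0$ describe the modified experiment in which door $e$ always kills label $e$. In this experiment, $\theta$ affects only the outcomes of the first stage.

Put $\ell=\lfloor(K/4)\log r\rfloor$. Truncate the modified run when it opens its $(\ell+1)$-th first-stage gauntlet, before the outcome is announced. Let $R_e$ be the number of door-$e$ gauntlets, entered from label $e$, that the truncated run opens.

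Success in the true experiment requires some label to survive its own door. The true and modified runs agree until this first happens. Each opening counted by $R_e$ has an independent survival coin with probability $\theta_e/(Kr^3)$, which the modified run ignores. A union bound gives
$$\mathbb P(\text{success})\le\mathbb P_0(O_1>\ell)+\frac1{Kr^3}\sum_{e=1}^J\mathbb E_0[\theta_eR_e]. \tag{9}$$

*Changing one label.* The truncated run is a function of $\ell$ independent first-stage outcomes and of randomness independent of them and of $\theta$. If $R_e>0$, then label $e$ occurs among those outcomes.

Fix the other coordinates of $\theta$ and change $\theta_e$ from $0$ to $1$. The probability of outcome $e$ is multiplied by $r^{-2}$. The probability of death is at least $1-2r^2/K\ge1/2$ and rises by at most $1/K$, so it is multiplied by at most $1+2/K$. All other probabilities are unchanged. On $\{R_e>0\}$ the likelihood ratio is therefore at most $r^{-2}e^{2\ell/K}\le r^{-3/2}$. Consequently
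$$\mathbb E_0[\theta_eR_e]\le r^{-3/2}\,\mathbb E_0[(1-\theta_e)R_e]\le r^{-3/2}\,\mathbb E_0R_e .$$

*Counting openings.* Lemma 4.2(b) gives $\mathbb E_0O_1\le C_0T/n_1^2$ and $\sum_e\mathbb E_0R_e\le C_0T/n^2$. By (9) and Markov's inequality,
$$\mathbb P(\text{success})\le\frac{C_0T}{n_1^2(\ell+1)}+\frac{C_0T}{n^2Kr^{9/2}}\le\frac{C_0T}{Kd^2}\Bigl(\frac{64}{\log r}+\frac{1024}{\sqrt r}\Bigr)\le\frac{1088\,C_0T}{Kd^2\log r}.$$
This is at most $1/4$ when $T\le c\,\kappa d^2\log m$ for a small absolute $c$.

By Chebyshev's inequality, at least $J/4$ labels are rare with probability at least $1-4/J\ge3/4$. For some such $\theta$, the algorithm therefore succeeds with probability at most $1/3$. Apply Lemma 2.2 to the family of these chains, with $\delta'=2/3$. ∎
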